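\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{A Telescoping Proof of Robust Consensus for Feasible
Executions of Tube-Constrained Distributed MPC with Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Liu and Shi proposed a distributed model predictive control
(DMPC) protocol for linear multi-agent systems (MAS) with input
constraints and a common time-varying delay. Their main theorem
states that, on a connected graph and with a suitable consensus
gain, the agents approach a neighborhood of the consensus set.
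This paper proves that theorem with one telescoping sum. The proof
covers every execution in which the local problems remain solvable
and the predictions stay, over the whole horizon, in the tube that
those authors prescribe. It needs no Lyapunov function and no
optimality. It gives a geometric rate and an explicit radius that
is independent of the initial state, the input sets and the delays.
The tube condition at the final prediction step can be replaced by
any of three conditions on the terminal set, the input sets or the
optimal costs. Exactly solved examples show that solvability has to
be assumed, and that the online corrections, whose decay underlies
the original proof, need not vanish.
\end{abstract}

\section{Introduction}
Consensus asks a group of agents to agree on a common state using
only information from their neighbors. DMPC suits this task when
inputs are constrained and messages are late, because a neighbor's
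old prediction can stand in for its current state. Wei, Liu and Shi
\cite{wei} built a protocol on this idea. Each agent adds an
optimized correction to a linear consensus law, and keeps its new
prediction in a tube around one that it broadcast earlier. Their
main result \cite[Theorem~1]{wei} is convergence to a neighborhood
of the consensus set. The purpose of this paper is to give a short
proof of it. All citations of \cite{wei} refer to the arXiv version
of September 2022.

\subsection{Related work}
The proof in \cite{wei} follows the pattern of Chisci, Rossiter and
Zappa \cite{chisci}. It argues that a shifted correction sequence
is feasible, deduces that the optimal cost decreases, and concludes
that the corrections vanish. A convolution lemma from \cite{nedic}
then carries this to the disagreement. We know of no other proof of
the theorem. The recent paper \cite{noroozi} quotes the result and
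analyzes a different protocol.

Constraints that tie a new prediction to a transmitted one appear
in Dunbar and Murray \cite{dunbar} and, in tube form, in Farina and
Scattolini \cite{farina}. The work closest to our argument is that
of Bian, Du, Hu and Liu \cite{bian} on delay-free leader following.
There a terminal equality makes the ends of the predictions obey a
linear consensus recursion, and a Lyapunov function transfers
their convergence to the true states. We also use the linear
recursion at the end of the horizon, but let the tube do the
transfer. The decomposition along Laplacian eigenvectors in
Lemma~\ref{lem:decay} is standard; see, e.g., \cite{you}.

\subsection{Contribution}
\begin{itemize}
\item[1)] \textbf{A direct proof of consensus convergence}:
The state at a given time equals its first forecast plus a chain of
revisions. The tube bounds each revision, and the linear consensus
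law damps the old ones. For every execution that respects the tube
over the whole horizon, summing the revisions proves the theorem
(Theorem~\ref{thm:main}). None of the four steps listed above is
needed.
\item[2)] \textbf{The role of the hypotheses}:
Corollary~\ref{cor:last} gives three conditions under which the
tube need not be imposed at the final step. Two-agent examples show
that Lemmas~2 and~3 of \cite{wei}, on recursive feasibility and on
vanishing corrections, fail as stated. They also show that our
radius cannot be reduced by a constant factor under the stated
hypotheses.
\end{itemize}

Sections~\ref{sec:pre}--\ref{sec:protocol} recall the setting of
\cite{wei}. Section~\ref{sec:analysis} contains the proofs,
Section~\ref{sec:examples} the examples, and
Section~\ref{sec:conclusion} a summary.

\subsection{Notations}
We write $\mathbb{N}_{[a,b]}$ for the integers from $a$ to $b$,
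$\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\rho(\cdot)$ for the spectral radius, and $\otimes$ for the
Kronecker product. For positive definite $P$, its least eigenvalue
is $\underline{\lambda}(P)$ and $\|c\|_P^2:=c^\T Pc$. The distance
from $x$ to a set $\mathcal{Y}$ is $|x|_{\mathcal{Y}}$, and
$\mathbf{1}$ is the all-one vector. Boldface stacks the agents'
vectors, as in $\bx=\col(x_1,\dots,x_M)$. A prediction for time $s$
made at time $t$ is written $x(s|t)$.

\section{Preliminaries}\label{sec:pre}
\subsection{Communication graph}
The agents are the vertices of an undirected graph $\mathcal{G}$ on
$\{1,\dots,M\}$, $M\ge2$. Agent $i$ has neighbor set
$\mathcal{N}_i$. Put $a_{ij}=1/|\mathcal{N}_i|$ for
$j\in\mathcal{N}_i$ and $a_{ij}=0$ otherwise. The Laplacian
$\mathcal{L}=I_M-[a_{ij}]$ satisfies $\mathcal{L}\mathbf{1}=0$ and
need not be symmetric.

\subsection{Problem formulation}
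Agent $i$ obeys
\begin{equation}\label{eq:sys}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_i(t)\in\mathcal{U}_i,
\end{equation}
with $x_i(t)\in\mathbb{R}^n$ and
$0\in\mathcal{U}_i\subseteq\mathbb{R}^m$. A gain $K$ is fixed
offline. Under the linear law $u_i=K\sum_ja_{ij}(x_i-x_j)$, the
stacked state evolves by the matrix
\[
F:=I_M\otimes A+\mathcal{L}\otimes BK .
\]
Put $A_K:=A+BK$. The hypotheses of \cite[Theorem~1]{wei} are
Assumptions~\ref{asm:graph}--\ref{asm:delay} below and the gain
condition
\begin{equation}\label{eq:gain}
\rho(A+\lambda BK)<1\quad
\text{for all eigenvalues }\lambda\ne0\text{ of }\mathcal{L}.
\end{equation}

\begin{asm}\label{asm:graph}
$\mathcal{G}$ is connected and $(A,B)$ is stabilizable.
\end{asm}

\begin{asm}\label{asm:terminal}
$\rho(A_K)<1$, and there is a nonempty set
$\mathbf{\Omega}\subseteq\mathbb{R}^{Mn}$ with
$F\mathbf{\Omega}\subseteq\mathbf{\Omega}$ on which
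$K\sum_ja_{ij}(x_i-x_j)\in\mathcal{U}_i$ for all $i$.
\end{asm}

The consensus set is $\mathcal{C}:=\{\bx\mid x_1=\dots=x_M\}$. Let
$\Pi$ be the orthogonal projector with kernel $\mathcal{C}$. Since
$\Pi$ leaves the differences $x_i-x_j$ unchanged,
\begin{equation}\label{eq:dist}
|\bx|_{\mathcal{C}}=\|\Pi\bx\|,\qquad
\|x_i-x_j\|\le\sqrt2\,|\bx|_{\mathcal{C}}.
\end{equation}
The objective is \emph{robust agreement}: the inputs are admissible
and $\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|\le\gamma$ for a constant
$\gamma$.

\section{Delayed communication among MAS}\label{sec:delay}
At time $t$ the agents compute a \emph{plan} $\bx^*(s|t)$,
$s\in\mathbb{N}_{[t,t+N]}$, with $\bx^*(t|t)=\bx(t)$. As in
\cite{wei}, they all work from the plan of a common earlier time
$t-\tau(t)\ge0$.

\begin{asm}\label{asm:delay}
$1\le\tau(t)\le\bar\tau<N$ for all $t\ge1$.
\end{asm}

Continue each plan past its horizon by the linear law:
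\begin{equation}\label{eq:ext}
X_t(s):=\begin{cases}
\bx^*(s|t),& t\le s\le t+N,\\
F^{\,s-t-N}\bx^*(t+N|t),& s>t+N.
\end{cases}
\end{equation}
The \emph{assumed states} of \cite[(8)]{wei} are
then\footnote{In the formula for the appended input after
\cite[(8)]{wei}, the agent's own state is printed without a hat. We
read it as the assumed state, which gives the continuation used in
the proof of \cite[Lemma~2]{wei}.}
\begin{equation}\label{eq:assumed}
\hat\bx(s|t)=X_{t-\tau(t)}(s),\qquad
s\in\mathbb{N}_{[t,t+N]},\ t\ge1.
\end{equation}
Initially, $\hat x_i(k|0)=A^kx_i(0)$ for
$k\in\mathbb{N}_{[0,N-1]}$. The standing tube condition
\cite[(9)]{wei} requires, for a fixed $\eta>0$, all $i$ and all
$t\ge1$, that
\begin{equation}\label{eq:tube}
\|x_i^*(t+k|t)-\hat x_i(t+k|t)\|\le\eta,\quad
k\in\mathbb{N}_{[0,N]}.
\end{equation}
We use the closed ball, as the examples of \cite{wei} do. The
results of Section~\ref{sec:analysis} hold equally for the open
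ball.

\section{Robust DMPC-based consensus protocol}\label{sec:protocol}
At time $t$, agent $i$ solves the problem $\mathcal{P}_i$ of
\cite[(17)]{wei}. It minimizes
\[
J_i=\sum_{s=t}^{t+N-1}\|c_i(s|t)\|_{P_i}^2,\qquad P_i\succ0,
\]
over the corrections $c_i(\cdot|t)$, subject to $x_i(t|t)=x_i(t)$
and, for $s\in\mathbb{N}_{[t,t+N-1]}$,
\begin{subequations}\label{eq:P}
\begin{align}
&x_i(s+1|t)=Ax_i(s|t)+Bu_i(s|t),\\
&u_i(s|t)=K\sum_ja_{ij}\big(x_i(s|t)-\hat x_j(s|t)\big)
 +c_i(s|t),\label{eq:Pu}\\
&u_i(s|t)\in\mathcal{U}_i,\label{eq:PU}\\
&\|x_i(s|t)-\hat x_i(s|t)\|\le\eta,\label{eq:Ptube}\\
&x_i(t+N|t)\in\mathcal{X}_i^f.\label{eq:Pf}
\end{align}
\end{subequations}
The terminal set $\mathcal{X}_i^f$ is given by
$\sum_ja_{ij}x_i^\T S(x_i-x_j)\le\epsilon^2/M$, with $S\succeq0$
and $\epsilon>0$. Stars mark the optimal solution. The agent
broadcasts its plan and applies $u_i(t)=u_i^*(t|t)$.

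An \emph{execution} is a closed-loop trajectory on which every
$\mathcal{P}_i$ is solved at every $t\ge0$. The protocol defines no
input otherwise, so a statement about its limit is a statement
about executions. Example~2 shows that solvability at $t=0$ does
not guarantee an execution.

Condition \eqref{eq:tube} includes the step $k=N$, whereas
\eqref{eq:Ptube} stops at $k=N-1$. Both ranges are those of
\cite{wei}. Section~\ref{sec:main} uses \eqref{eq:tube}, and
Section~\ref{sec:last} treats the case where only \eqref{eq:Ptube}
is imposed.

\section{Theoretical analysis}\label{sec:analysis}
\subsection{Consensus analysis}\label{sec:main}
We first record that the linear law damps disagreement.

\begin{lem}\label{lem:decay}
If $\mathcal{G}$ is connected and \eqref{eq:gain} holds, then
$g_k:=\|\Pi F^k\|$ tends to zero geometrically. In particular,
$\Gamma:=\sum_{k\ge0}g_k<\infty$.
\end{lem}

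\begin{proof}
With $D=\operatorname{diag}(|\mathcal{N}_i|)$, the matrix
$D^{1/2}\mathcal{L}D^{-1/2}$ is symmetric. Hence $\mathcal{L}$ has
a real eigenbasis $v_1=\mathbf{1},v_2,\dots,v_M$, and connectivity
gives $\lambda_i\neq0$ for $i\ge2$. The vectors $v_i\otimes y$,
$y\in\mathbb{R}^n$, span $\mathbb{R}^{Mn}$, and
\[
F^k(v_i\otimes y)=v_i\otimes(A+\lambda_iBK)^ky .
\]
This lies in $\ker\Pi$ for $i=1$, and decays geometrically for
$i\ge2$ by \eqref{eq:gain}.
\end{proof}

The next statement is \cite[Theorem~1]{wei}, with the neighborhood
and the rate made explicit.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:graph} and~\ref{asm:delay} and condition
\eqref{eq:gain} hold. Along every execution that satisfies the tube
condition \eqref{eq:tube}, for all $s\ge N$,
\begin{equation}\label{eq:bound}
|\bx(s)|_{\mathcal{C}}\le
g_{s-N}\|\bx^*(N|0)\|+\sqrt M\,\eta\,(N+\Gamma).
\end{equation}
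Thus the MAS converges geometrically to the neighborhood of
$\mathcal{C}$ of radius $\sqrt M\eta(N+\Gamma)$, and robust
agreement holds with $\gamma=\sqrt{2M}\,\eta(N+\Gamma)$.
\end{thm}

\begin{proof}
For $s\ge t\ge1$, let $R_t(s):=X_t(s)-X_{t-\tau(t)}(s)$ be the
revision made at time $t$ to the forecast for time $s$. If
$s\le t+N$, then $\|R_t(s)\|\le\sqrt M\eta$ by \eqref{eq:assumed}
and \eqref{eq:tube}. From $s=t+N$ on, both forecasts evolve by $F$,
so $R_t(s)=F^{\,s-t-N}R_t(t+N)$. Therefore
\begin{equation}\label{eq:rev}
\|\Pi R_t(s)\|\le\sqrt M\,\eta\cdot
\begin{cases}
1,& s-t<N,\\
g_{s-t-N},& s-t\ge N.
\end{cases}
\end{equation}

Fix $s\ge N$ and follow the delays backwards: $t_0=s$ and
$t_{l+1}=t_l-\tau(t_l)$, until $t_r=0$. Since $\bx(s)=X_s(s)$,
telescoping gives
\begin{equation}\label{eq:tel}
\bx(s)=X_0(s)+\sum_{l=0}^{r-1}R_{t_l}(s).
\end{equation}
Apply $\Pi$. By \eqref{eq:ext}, the first term contributes at most
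$g_{s-N}\|\bx^*(N|0)\|$. The numbers $s-t_l$ are distinct
nonnegative integers, so by \eqref{eq:rev} the sum contributes at
most $\sqrt M\eta(N+\Gamma)$. This proves \eqref{eq:bound}. The
other claims follow from Lemma~\ref{lem:decay}, \eqref{eq:dist}
and \eqref{eq:PU}.
\end{proof}

\begin{rem}
The proof does not use Assumption~\ref{asm:terminal}, the cost or
the terminal set, so any feasible plans satisfying \eqref{eq:tube}
may replace the optimal ones. The estimate at time $s$ needs
solvability only up to time $s$.
\end{rem}

\subsection{The final prediction step}\label{sec:last}
Suppose now that the tube is imposed only through \eqref{eq:Ptube}.
It then suffices to bound the deviation at $k=N$ in some other way.

\begin{cor}\label{cor:last}
Let Assumptions~\ref{asm:graph}--\ref{asm:delay} and
\eqref{eq:gain} hold. Consider an execution for which one of the
following holds for all agents and times.
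\begin{itemize}
\item[(a)] For $t\ge1$, from any state within $\eta$ of
$\hat x_i(t+N-1|t)$, a zero last correction satisfies
\eqref{eq:PU} and \eqref{eq:Pf}. Put $\eta'=\|A_K\|\eta$.
\item[(b)] $\mathcal{U}_i$ has diameter at most $d$, and
$\bx^*(t+N|t)\in\mathbf{\Omega}$. Put $\eta'=\|A\|\eta+\|B\|d$.
\item[(c)] The optimal cost is at most
$\underline{\lambda}(P_i)\,\bar c^{\,2}$ for a constant
$\bar c\ge0$. Put $\eta'=\|A_K\|\eta+\|B\|\bar c$.
\end{itemize}
Then the conclusions of Theorem~\ref{thm:main} hold with
$\max\{\eta,\eta'\}$ in place of $\eta$.
\end{cor}

\begin{proof}
Let $t\ge1$ and $s=t+N-1$. Put
$\delta=x_i^*(s|t)-\hat x_i(s|t)$, so that $\|\delta\|\le\eta$, and
$\hat u=K\sum_ja_{ij}(\hat x_i(s|t)-\hat x_j(s|t))$. As
$\tau(t)\ge1$, we have $\hat\bx(s+1|t)=F\hat\bx(s|t)$. With
\eqref{eq:Pu}, the deviation $e=x_i^*(s+1|t)-\hat x_i(s+1|t)$ is
therefore
\[
e=A\delta+B\big(u_i^*(s|t)-\hat u\big)=A_K\delta+Bc_i^*(s|t).
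\]
In case (a), setting the last correction to zero preserves
feasibility, so optimality gives $c_i^*(s|t)=0$. In case (b),
invariance gives $\hat\bx(s|t)\in\mathbf{\Omega}$, so both $\hat u$
and $u_i^*(s|t)$ lie in $\mathcal{U}_i$. In case (c),
$\|c_i^*(s|t)\|\le\bar c$. In each case $\|e\|\le\eta'$. Hence
\eqref{eq:tube} holds with radius $\max\{\eta,\eta'\}$, and the
proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rem}
Case (a) is the robust terminal property on which the proof of
\cite[Lemma~2]{wei} draws. Case (b) takes $\mathbf{\Omega}$ to be
the terminal set, as \cite{wei} intends, with bounded inputs. Case
(c) includes every execution to which the original argument
applies. Indeed, that argument needs the shifted corrections
\cite[(21)]{wei} to be feasible, and then
$J_i^*(t)\le J_i^*(t-\tau(t))\le\dots\le J_i^*(0)$. In this last
case the radius depends on the initial costs.
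\end{rem}

\section{Numerical examples}\label{sec:examples}
The following examples explain the form of Theorem~\ref{thm:main}.
They are solved exactly and are not used in its proof.

Each has two scalar agents with $B=P_i=1$ and $x_2(0)=-x_1(0)$.
Here $\lambda_2=2$ and $g_k=|f|^k$, where $f:=A+2K$. The two local
problems are strictly convex mirror images, so the variables of
agent~2 are the negatives of those of agent~1, and
$|\bx|_{\mathcal{C}}=\sqrt2|x_1|$. Writing $y_k$, $\hat y_k$ and
$c_k$ for the predicted state, assumed state and correction of
agent~1 at step $k$, we have
\[
y_{k+1}=A_Ky_k+K\hat y_k+c_k .
\]

In Examples~1 and~2 we compute without \eqref{eq:PU} and
\eqref{eq:Pf}. The resulting plans are bounded. They therefore
remain optimal if we take $S=1$, then $\epsilon$ large, and then
$\mathcal{U}_i$ a large symmetric interval.
Assumption~\ref{asm:terminal} then holds with
$\mathbf{\Omega}=\{\bx\mid|x_1-x_2|\le\epsilon\}$.

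\medskip
\noindent\textbf{Example 1}: \emph{The corrections need not vanish}

Take $A=-2$, $1<K<3/2$, $N=2$, $\tau\equiv1$ and $x_1(0)<0$. Then
$|A_K|=2-K<1$ and $f=2K-2\in(0,1)$. The additional spectral
condition \cite[(24)]{wei} reduces to $|f|\le1$ and also holds.

Since $\hat y_0=y_0=x_1(t)$, we have $y_1=fx_1(t)+c_0$. With
$q(t):=\hat y_1-fx_1(t)$, the tube at $k=1$ reads
$|c_0-q(t)|\le\eta$. The minimizer is
\[
c_0=q(t)-\sat q(t),\qquad c_1=0,
\]
where $\sat$ is the projection onto $[-\eta,\eta]$. For $t\ge1$ it
also meets \eqref{eq:tube} at $k=2$, because
$y_2-f\hat y_1=A_K(y_1-\hat y_1)$. So the problems are always
solvable, and
\[
q(t+1)=y_2-fy_1=K(\hat y_1-y_1)=K\sat q(t).
\]
As $q(0)=-2Kx_1(0)>0$ and $K>1$, we get $q(t)=K\eta$ after finitely
many steps. From then on
\[
c_1^*(t|t)=(K-1)\eta,\qquad x_1(t)\to\frac{(K-1)\eta}{3-2K}.
\]
This contradicts the conclusion $c_i^*(t|t)\to0$ of
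\cite[Lemma~3]{wei}. Theorem~\ref{thm:main} applies, and its radius
exceeds the true limit by the factor $(7-4K)/(K-1)$, which tends to
$2$ as $K\to3/2$.

\medskip
\noindent\textbf{Example 2}: \emph{Solvability has to be assumed}

Take $A=1$, $K=-1/2$, $N=4$, $\eta=1$, $x_1(0)=4$,
$\tau(1)=\tau(2)=1$ and $\tau(3)=\bar\tau=3$. Then $A_K=1/2$ and
$f=0$. The quantities in \cite[(24)]{wei} have the form
$2^{-j}|2^{1-l}-1|$ with $j\ge0$ and $l\ge1$, so they are at most
$1$, as that condition requires.

\begin{table}[ht]
\caption{Optimal solutions of agent 1 in Example 2.}
\label{tab:plans}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clll}
\toprule
$t$ & $\hat y$ & $y$ & $c$\\
\midrule
0 & $(4,4,4,4)$ & $(4,3,3,3,-\frac12)$ & $(3,\frac72,\frac72,0)$\\[2pt]
1 & $(3,3,3,-\frac12,0)$ & $(3,2,2,-\frac12,0)$ & $(2,\frac52,0,0)$\\[2pt]
2 & $(2,2,-\frac12,0,0)$ & $(2,1,-\frac12,0,0)$ & $(1,0,0,0)$\\
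\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:plans} lists the first three plans. To check them,
use $c_k=y_{k+1}-(y_k-\hat y_k)/2$ and regard $J_1$ as a convex
function of $y_1,\dots,y_4$. Then
$\partial J_1/\partial y_k=2c_{k-1}-c_k$, with $c_4:=0$. In each
row this derivative is positive where $y_k$ is at its lower bound
$\hat y_k-1$, and zero elsewhere. Hence the plans are optimal,
whether or not the step $k=N$ of \eqref{eq:tube} is imposed.

At $t=3$ the state is $x_1(3)=1$, while
$\hat x_1(3|3)=x_1^*(3|0)=3$. Constraint \eqref{eq:Ptube} fails at
$s=3$ for every choice of corrections. Thus \cite[Lemma~2]{wei}
does not hold as stated, and the existence of an execution cannot
be derived from the hypotheses and initial feasibility.

\medskip
\noindent\textbf{Example 3}: \emph{The radius and the final step}

Take $\mathcal{U}_i=\{0\}$, $\mathbf{\Omega}=\{0\}$, $S=0$ and
$\tau\equiv1$. This choice is degenerate, and $\mathbf{\Omega}$ is
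not the terminal set, but the stated assumptions allow it. Every
plan is a free motion, so all the constraints \eqref{eq:P} hold and
$x_1(t)=A^tx_1(0)$.

First let $A=1$ and $-1/2<K<0$, so that $\Gamma=1/(2|K|)$, and let
$x_1(0)=\eta\Gamma$. The deviation at $k=N$ is $(1-f)x_1(0)=\eta$,
so \eqref{eq:tube} holds, and
$|\bx(t)|_{\mathcal{C}}=\sqrt2\,\eta\Gamma$ for all $t$. The ratio
of the radius in Theorem~\ref{thm:main} to this value is
$1+2N|K|$, which tends to $1$ as $K\to0$.

The statement of \cite[Theorem~1]{wei} names no radius. Its proof
discards the corrections and keeps only the estimation errors,
which would give $\sqrt M\eta\sum_k\|\Pi F^k(I_M\otimes BK)\|$.
Here that number is $\sqrt2\,\eta|K|\Gamma$, below the true
disagreement, so this radius does not follow from the stated
assumptions.

Next let $A=2$, $K=-5/4$ and $x_1(0)\ne0$.
Assumptions~\ref{asm:graph}--\ref{asm:delay} and \eqref{eq:gain}
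hold, yet $|\bx(t)|_{\mathcal{C}}\to\infty$. Some control of the
final step, such as \eqref{eq:tube} or a case of
Corollary~\ref{cor:last}, is therefore necessary.

\section{Conclusion}\label{sec:conclusion}
On a connected graph and under the gain condition, every execution
of the protocol of \cite{wei} that respects its tube approaches a
neighborhood of the consensus set of radius
$\sqrt M\eta(N+\Gamma)$. The proof consists of the identity
\eqref{eq:tel} and the estimate \eqref{eq:rev}. Keeping the local
problems solvable under varying delays is a separate question. By
Example~2, it requires further hypotheses or a change to the
protocol.

\end{document}
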